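# Tight Rates for Block-Coordinate Frank–Wolfe Under Arbitrary Sampling: Broadcasting One Gradient Can Cost a Factor √d

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lou and Cheung showed that block-coordinate Frank–Wolfe (BCFW) converges at rate $O(1/T)$ under every proper sampling of its $d$ blocks. We determine how far their constant can be lowered. We consider smooth convex objectives $g(Ax)$ in unrestricted dimension, with a prescribed bound on the contribution of each block to each group of rows. For every sampling and every such table of bounds, the minimax error of randomized methods with exact linear oracles is $\Theta(\Lambda_*/T)$ after a burn-in. The constant $\Lambda_*$ is governed by the probabilities with which sets of blocks are hit. Our optimal method replays old gradients, drawn separately for each block. In contrast, consider methods that send all sampled blocks one common gradient and combine the answers convexly, such as BCFW with any step-size rule. Their optimal asymptotic constant is, up to absolute factors, a second quantity $\Lambda_{\rm step}$. We prove $\Lambda_{\rm step}\le 2\sqrt d\,\Lambda_*$ and construct an example with $\Lambda_{\rm step}\ge\sqrt d\,\Lambda_*/4$. Finally, an arbitrarily small oracle error, chosen by an adversary who sees the sampled sets, makes $\Lambda_{\rm step}$ a lower bound for every method.**

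***Index Terms*—Arbitrary sampling, block-coordinate Frank–Wolfe (BCFW), distributed optimization, lower bounds.**

## I. Introduction

When the features of a dataset are split among nodes, Frank–Wolfe (FW) methods need little from each node. The server sends a gradient, and the node returns the solution of a linear problem over its own block. Often only a random set of nodes responds in each iteration. Lou and Cheung [1] analyzed this situation for an arbitrary law of the responding set. Their algorithm, BCFW under arbitrary sampling (BCFW-AS), satisfies

$$\mathbb E f(x^T)-f^*\le \frac{2\,(h^0+C_f^{\mathbb E\mathcal S}/p_{\min})}{p_{\min}T+2}. \tag{1}$$

Here $h^0$ is the initial gap, $p_{\min}$ is the smallest probability that a block is sampled, and $C_f^{\mathbb E\mathcal S}$ is their expected curvature. The inexact version of (1) underlies their private algorithm.

This article asks what the best possible guarantee is for a *given* sampling. We study the optimization question only and impose no privacy constraint.

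### A. Motivating Example: Nodes That Respond Together

Place $d=k^2$ nodes on a grid indexed by region and provider. There is one cohort of samples for each region and one for each provider. A node has nonzero features only on its two cohorts. In each iteration, one whole region or one whole provider responds.

Suppose a region responds. On its own cohort, all $k$ nodes see the same residual and may return the same direction, so their answers are worth a single answer. However, each of the $k$ provider cohorts receives a separate answer. This iteration should therefore have little weight for the regional cohort and much weight for the provider cohorts. A step-size cannot do both, because it moves a block on both cohorts at once. We show that this obstruction costs a factor of order $\sqrt d$ and that a different algorithm removes it.

### B. Contributions

All results concern the problem classes of Section III-A.

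1) *Optimal Rate for Every Sampling:* With exact oracles, every method has worst-case error at least $\Lambda_*/(22(T+1/p_{\min}))$. A new algorithm, BCFW with replay, has error at most $44\Lambda_*/T$ plus an exponentially decaying term. As a consequence, the curvature term of (1) is optimal in order for the four samplings named in [1]. It can be too large by a factor of order $d$ even when all blocks are equally likely.

2) *The Price of Broadcasting:* We find the optimal asymptotic constant $\Lambda_{\rm step}$, up to absolute factors, for methods that broadcast one vector per iteration and combine the answers convexly. The largest possible ratio $\Lambda_{\rm step}/\Lambda_*$ is $\Theta(\sqrt d)$.

3) *The Price of Inexactness:* Suppose the oracle has any positive tolerance and may use it adversarially, knowing the sampled sets. Then no method improves on $\Lambda_{\rm step}$ by more than an absolute factor.

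Section II reviews earlier work. Section III establishes the optimal rate, and Section IV treats broadcasting and inexactness. Section V concludes. All proofs are in the appendices.

## II. Related Work

### A. Convergence Results for BCFW

Rates of order $1/T$ are known for full sampling [2], uniform serial sampling [3], uniform minibatches [4], [5], and arbitrary sampling [1]. Osokin *et al.* [6] choose blocks adaptively from their gaps. Braun *et al.* [7] allow any schedule that visits every block within a bounded window. Scaling the update of a block by its inverse sampling probability is standard in coordinate descent [8].

### B. Lower Bounds for Linear Oracles

For one feasible set, the order $1/T$ is optimal by a sparsity argument on the simplex [2], [9]. Recent bounds treat strongly convex sets [10], including for randomized methods with feasible outputs [11]. Nemirovski [12] limited the benefit of parallel queries by a chain of hidden directions with small offsets. Randomized versions appear in [13] and [14]. Our lower bounds use these devices, together with a standard extra term that makes badly scaled queries uninformative. What is new is how the chains are assigned to sets of blocks so as to match an arbitrary sampling.

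### C. Dual Methods and Rounding

FW is dual to a subgradient method [15]. Dubois-Taine *et al.* [16] run a stochastic dual method and then recover a primal point by BCFW with uniform serial sampling. This is the closest two-stage algorithm we know. Our second stage is instead Maurey's sampling argument [17], applied to stored queries. The covering problem in Appendix E is a fractional, averaged relative of universal set cover [18].

### D. Summary and Comparison

Table I lists the coefficients of $1/T$, using the constants of Section III-C. To our knowledge, no matching lower bound was known for a general sampling.

**TABLE I. Coefficient of $1/T$ for Large $T$, up to Absolute Factors**

| Methods | Oracle | Upper bound | Lower bound |
|---|---|---|---|
| BCFW-AS [1] | exact | $\Lambda_{\rm AS}+h^0/p_{\min}$ | not given in [1] |
| Broadcast | exact | $\Lambda_{\rm step}$ (Thm. 3) | $\Lambda_{\rm step}$ (Thm. 4a) |
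| All | adversarially inexact | $\Lambda_{\rm step}$, apart from the oracle error (Thm. 3) | $\Lambda_{\rm step}$ (Thm. 4b) |
| All | exact | $\Lambda_*$ (Thm. 1) | $\Lambda_*$ (Thm. 2) |

## III. The Optimal Rate Under Arbitrary Sampling

### A. Problem Formulation

We minimize

$$f(x)=g(Ax),\qquad x\in\mathcal M=\mathcal M_1\times\dots\times\mathcal M_d .$$

Each $\mathcal M_i$ is compact and convex and contains the starting point $0$. The function $g$ is convex on its whole Euclidean space and has a 1-Lipschitz gradient. The rows of $A$ form $n$ groups, so that $(Ax)_j=\sum_iA_{ji}x_i$ is a vector for each $j\in[n]$. We write $A_i$ for the $i$th block column, $x^*$ for a minimizer, $f^*=f(x^*)$, and $h^0=f(0)-f^*$. Unmarked norms are Euclidean.

*Definition 1 (Profile):* Let $C=(c_{ji})$ be a nonzero, nonnegative $n\times d$ matrix with rows $c_j$. The class $\mathcal F(C)$ consists of all instances, of any dimensions, such that

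$$\|A_{ji}s\|\le c_{ji}\qquad\text{for all } j,\ i\text{ and } s\in\mathcal M_i .$$

Thus $c_{ji}$ bounds the contribution of node $i$ to cohort $j$. Taking $n=1$ prescribes only one bound per block.

A sampling $\mathcal S$ is a distribution on subsets $S\subseteq[d]$. We assume that it is proper, that is, $p_i=\Pr[i\in S]>0$ for all $i$. For $B\subseteq[d]$, put

$$F(B)=\Pr[S\cap B\ne\emptyset].$$

An *exact oracle* is a fixed function $\mathrm{LO}_i(u)\in\arg\min_{s\in\mathcal M_i}\langle u,s\rangle$. It is part of the instance.

*Definition 2 (Method):* A method knows $g,A,C,\mathcal S$ and $T$, and it may be randomized. It accesses the sets $\mathcal M_i$ only through their oracles. In iteration $t=0,\dots,T-1$, a set $S_t\sim\mathcal S$ is drawn independently of the past. The method sees $S_t$ and sends one arbitrary query to each block in $S_t$, simultaneously. Its output $\hat x$ must be feasible on every instance. Its *error* is $\mathbb Ef(\hat x)-f^*$.

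### B. Algorithm Overview

Our algorithm has two phases. The first runs FW on an estimate $q^t$ of the prediction vector $Ax$, in the role of the auxiliary variable of [1, Eq. (14)]. Each row group weights the sampled answers in its own way. Consequently, $q^t$ need not be the image of a feasible point.

The second phase produces a feasible point by asking each block to answer randomly chosen gradients from the first phase. These choices are independent across blocks, even when the blocks respond together.

### C. Weighted Curvatures

A *weight rule* assigns to each $S$ in the support of $\mathcal S$ a vector $w(S)\in\mathbb R_+^d$ that vanishes outside $S$, subject to $\mathbb Ew(S)=\mathbf 1$.

*Definition 3:* With minima taken over weight rules, let

$$\Lambda_{\rm AS}=\frac{\mathbb E\|C\mathbf 1_S\|^2}{p_{\min}^2},\qquad
\Lambda_{\rm step}=\min_w\sum_j\mathbb E\langle c_j,w(S)\rangle^2,\qquad
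\Lambda_*=\sum_j\min_w\mathbb E\langle c_j,w(S)\rangle^2 .$$

Also put $\Lambda_0=\|C\mathbf 1\|^2$ and $a_i^2=\sum_jc_{ji}^2$.

*1) Comparison With Expected Curvature:* The expected curvature of [1] is

$$C_f^{\mathbb E\mathcal S}=\sup_{x,s\in\mathcal M,\ \gamma\in(0,1]}\frac2{\gamma^2}\,\mathbb E\big[f(x+\gamma\Delta_S)-f(x)-\gamma\langle\nabla f(x),\Delta_S\rangle\big],$$

where $\Delta_S$ is $s-x$ restricted to the blocks in $S$. On $\mathcal F(C)$ it is at most $4\mathbb E\|C\mathbf 1_S\|^2$. Equality holds for $\mathcal M_i=[-1,1]$, $A=C$ and $g=\|\cdot\|^2/2$. Hence the curvature term of (1) over this class is asymptotic to $8\Lambda_{\rm AS}/T$.

*Proposition 1:* We have

$$\max\Big\{\Lambda_0,\ \sum_ia_i^2/p_i\Big\}\le\Lambda_*\le\Lambda_{\rm step}\le\Lambda_{\rm AS}.$$

If $\Pr[i,i'\in S]\le p_ip_{i'}$ for all $i\ne i'$, then $\Lambda_{\rm step}\le2\Lambda_*$. If in addition all $p_i$ are equal, then $\Lambda_{\rm AS}\le2\Lambda_*$.

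*2) Computing the Constant:* The next result describes $\Lambda_*$ without weight rules. Write $c_j(B)=\sum_{i\in B}c_{ji}$.

*Proposition 2:* For a nonnegative $n\times d$ matrix $\mu$, let $\Phi(\mu)=\mathbb E\sum_j\max_{i\in S}\mu_{ji}^2$, where an empty maximum is $0$. Then

$$\Lambda_*=\max_{\mu\ge0,\ \mu\ne0}\frac{\langle C,\mu\rangle^2}{\Phi(\mu)}. \tag{2}$$

Moreover, with $\mathcal P$ ranging over partitions of $[d]$,

$$\frac3{16}\Lambda_*\ \le\ \sum_j\max_{\mathcal P}\sum_{B\in\mathcal P}\frac{c_j(B)^2}{F(B)}\ \le\ \Lambda_*. \tag{3}$$

*Remark 1:* Formula (3) explains the lower bound. On row group $j$, the blocks in $B$ can imitate a single block of radius $c_j(B)$. That block makes progress only in the fraction $F(B)$ of iterations that hit $B$.

### D. Algorithm Description

**Algorithm 1: BCFW With Replay**

**Input:** For each $j$, a weight rule $w^j$ attaining the $j$th minimum in $\Lambda_*$. Set $m=\lceil T/2\rceil$, $q^0=0$, and $\alpha_r=2(r+1)/(m(m+1))$ for $0\le r<m$.

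1. **For** $t=0,\dots,m-1$:
   - Compute $y^t=\nabla g(q^t)$ and observe $S_t$.
   - Obtain $s_i^t=\mathrm{LO}_i(A_i^\top y^t)$ for each $i\in S_t$.
   - Set $z_j^t=\sum_{i\in S_t}w_i^j(S_t)A_{ji}s_i^t$ for each $j$.
   - Set $q^{t+1}=(1-\gamma_t)q^t+\gamma_tz^t$, where $\gamma_t=2/(t+2)$.
2. **For** $t=m,\dots,T-1$:
   - Observe $S_t$.
   - For each $i\in S_t$, draw a fresh independent index $r\sim\alpha$ and obtain $\mathrm{LO}_i(A_i^\top y^r)$.

**Output:** $\hat x_i$ is the mean of the answers of block $i$ in step 2, or $0$ if there were none.

As in BCFW-AS, each sampled block returns one point per iteration. The weight rules are computed once, by quadratic programs whose size grows with the support of $\mathcal S$.

### E. Convergence Analysis and Lower Bound

*Theorem 1 (Upper Bound):* On every instance in $\mathcal F(C)$ with exact oracles, and for every $T\ge1$, Algorithm 1 has error at most

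$$\frac{44\Lambda_*}{T}+(h^0+2\Lambda_0)(1-p_{\min})^{\lfloor T/2\rfloor}.$$

*Theorem 2 (Lower Bound):* For every proper $\mathcal S$, every $C$, every $T\ge 1$ and every method, some instance in $\mathcal F(C)$ forces error at least

$$\frac{\Lambda_*}{22\,(T+1/p_{\min})}.$$

The instance has a least-squares loss, centrally symmetric polytopes as blocks, exact oracles, and $h^0\le\Lambda_0$. It does not depend on the realized sets $S_t$.

*Corollary 1:* Let $T\ge(4/p_{\min})\ln(4/p_{\min})$. Over instances in $\mathcal F(C)$ with exact oracles and $h^0\le\Lambda_*$, the minimax error lies between $\Lambda_*/(44T)$ and $47\Lambda_*/T$.

*Discussion 1:* Elementary, uniform serial, $\tau$-nice, and balanced $(K,\tau)$-distributed sampling all satisfy both conditions in Proposition 1. For the last of these, $p_i=K\tau/d$. For these four samplings, the curvature term of (1) is therefore optimal up to an absolute factor, for every profile.

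Equal marginals alone do not suffice. Take $d\ge2$ and $C=\mathbf 1^\top$. Let $S=[d]$ with probability $1/d$, and otherwise let $S$ be a uniform singleton. Then $\Lambda_{\rm AS}\ge d^3/4$, whereas putting all weight on the singletons gives $\Lambda_{\rm step}\le2d^2$.

## IV. Broadcast Methods and Inexact Oracles

### A. Two Restricted Settings

*Definition 4 (Broadcast Method):* A method is a *broadcast method* if it has both of the following properties.

- In each iteration $t$, its queries are $A_i^\top y^t$, $i\in S_t$, for one vector $y^t$.
- Each $\hat x_i$ is a convex combination of $0$ and the answers of block $i$.

This includes BCFW with any block-dependent step-sizes, line search, away steps, or fully corrective steps. The vector $y^t$ need not be a gradient. Algorithm 1 has the second property but not the first.

*Definition 5 (Adversarially Inexact Oracle):* Given $\eta>0$, an *$\eta$-inexact oracle* answers a query $u$ with any $s\in\mathcal M_i$ satisfying

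$$\langle u,s\rangle\le\min_{s'\in\mathcal M_i}\langle u,s'\rangle+\eta\|u\|.$$

Its choice in iteration $t$ may depend on $S_0,\dots,S_t$. A method must remain feasible for every such oracle.

The inexactness condition in [1, Eq. (9)] likewise places no restriction on how an answer is chosen within the tolerance.

### B. Analysis of the Two Settings

Let $w$ attain $\Lambda_{\rm step}$, and let $W=\max_{i,S}w_i(S)\ge1$. Starting from $x^0=0$, query $\nabla_if(x^t)$ for $i\in S_t$, receive $s_i^t$, and update

$$x_i^{t+1}=x_i^t+\frac{2w_i(S_t)}{t+2W}\,(s_i^t-x_i^t). \tag{4}$$

This is a broadcast method. If all $p_i$ are equal, the rule $w=\mathbf 1_S/p_{\min}$ in (4) gives the step-size of [1].

*Theorem 3 (Upper Bound):* Suppose each answer of block $i$ minimizes its linear objective to within an additive error $\varrho_i\ge0$, possibly chosen adversarially. On $\mathcal F(C)$, iteration (4) has error at most

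$$\frac{8\Lambda_{\rm step}}T+\frac{4W^2h^0}{T^2}+\sum_i\varrho_i .$$

*Theorem 4 (Lower Bounds):* Fix a proper $\mathcal S$, a profile $C$, and $T\ge1$. In each of the following cases, some least-squares instance in $\mathcal F(C)$ with $h^0\le\Lambda_0$ forces error at least

$$\frac{\Lambda_{\rm step}}{5\,(T+1/p_{\min})}.$$

a) The method is any broadcast method, and the oracles are exact.

b) The method is arbitrary, $\eta>0$ is arbitrary, and the oracles are suitably chosen $\eta$-inexact oracles.

*Remark 2:* In the instance for b), $\sum_i\|\nabla_if\|\le\Lambda_0$ on $\mathcal M$. The oracle errors on gradient queries thus total at most $\eta\Lambda_0$, which can be made negligible. The dimension of the instance grows as $\eta$ decreases.

The dependence of the errors on the sampled sets is essential. If each oracle is a fixed function with additive error $\varrho_i$, Theorem 1 holds with the extra term $2\sum_i\varrho_i$.

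### C. The Gap Between the Two Rates

*Theorem 5:* For every proper sampling and every profile,

$$\Lambda_{\rm step}\le2\sqrt d\,\Lambda_*.$$

Conversely, let $d=k^2$ with $k\ge2$, and identify the blocks with a $k\times k$ grid. Let $S$ be uniform among its $2k$ horizontal and vertical lines, and let the rows of $C$ be the indicators of those lines. Then

$$\Lambda_{\rm step}\ge d^2\qquad\text{and}\qquad\Lambda_*\le4d^{3/2}.$$

*Discussion 2:* Consider this grid, with $T\ge4k\ln(4k)$ and $h^0\le\Lambda_*$. With exact oracles, Algorithm 1 has error at most $188\,d^{3/2}/T$. Every broadcast method has worst-case error at least $d^2/(10T)$.

Here $\Lambda_{\rm AS}=k^4+k^3$. The curvature term of (1) is thus already optimal in order among broadcast methods, and no tuning of BCFW-AS recovers the factor $\sqrt d$.

The same example concerns inexactness. In [1, Theorem 2], a small oracle error changes the guarantee of BCFW-AS only slightly. For the best method, an arbitrarily small adversarial error can cost a factor of order $\sqrt d$.

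## V. Conclusion

For the classes $\mathcal F(C)$, we determined the optimal convergence constant under every proper sampling, up to absolute factors. Methods that broadcast one gradient have a different optimal constant, and the largest ratio between the two is $\Theta(\sqrt d)$. Our lower bounds use high dimension, and profiles do not record cancellations between blocks. The optimal rates in fixed dimension, and for a prescribed signed smoothness matrix, are not settled here.

## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1:* Let $w$ be a weight rule. Jensen's inequality gives $\mathbb E\langle c_j,w\rangle^2\ge\|c_j\|_1^2$. Nonnegativity and Cauchy–Schwarz give

$$\mathbb E\langle c_j,w\rangle^2\ge\sum_ic_{ji}^2\,\mathbb Ew_i^2\ge\sum_ic_{ji}^2/p_i .$$

Summing over $j$ proves the first inequality. The second is immediate.

For the rule $w_i=\mathbf 1_{\{i\in S\}}/p_i$, we have $\mathbb E\|Cw\|^2\le\Lambda_{\rm AS}$, with equality if all $p_i$ coincide. Under the pairwise condition, expanding the squares gives

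$$\mathbb E\|Cw\|^2\le\Lambda_0+\sum_ia_i^2/p_i\le2\Lambda_*.\qquad\square$$

*Proof of Proposition 2:* Fix $j$ and substitute $u_i(S)=c_{ji}w_i(S)$. The $j$th minimum in $\Lambda_*$ equals the minimum of $\mathbb E\|u(S)\|_1^2$ over nonnegative $u(S)$ supported on $S$ with $\mathbb Eu(S)=c_j$. This is a feasible convex quadratic program, so strong duality holds. For $\lambda\in\mathbb R^d$,

$$\min_{u\ge0,\ \operatorname{supp}u\subseteq S}\big(\|u\|_1^2-2\langle\lambda,u\rangle\big)=-\max_{i\in S}(\lambda_i)_+^2 .$$

Negative multipliers can be raised to zero. Summing over $j$ gives $\Lambda_*=\max_{\mu\ge0}(2\langle C,\mu\rangle-\Phi(\mu))$. Optimizing the scale of $\mu$ proves (2).

For the right inequality in (3), take optimal partitions and put $\mu_{ji}=c_j(B)/F(B)$ for $i\in B$. Then $\langle C,\mu\rangle$ equals the middle expression of (3), and $\Phi(\mu)$ is at most that expression. Now apply (2).

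For the left inequality, take $\mu$ optimal in (2). Form the cells

$$B_{jl}=\{i:2^l<\mu_{ji}\le2^{l+1}\},\qquad l\in\mathbb Z,$$

and put the indices with $\mu_{ji}=0$ in one further cell. Then $\sum_{j,l}2^lc_j(B_{jl})\ge\langle C,\mu\rangle/2$. A geometric sum, taken for each realization of $S$, gives $\sum_{j,l}4^lF(B_{jl})\le\frac43\Phi(\mu)$. By Cauchy–Schwarz, summing over nonempty cells,

$$\sum_{j,l}\frac{c_j(B_{jl})^2}{F(B_{jl})}\ge\frac{\langle C,\mu\rangle^2/4}{4\Phi(\mu)/3}=\frac3{16}\Lambda_*.\qquad\square$$

## Appendix B. Proofs of the Upper Bounds

*Lemma 1:* Let $W\ge1$, $\Lambda\ge0$ and $\gamma_t=2/(t+2W)$. If $e_{t+1}\le(1-\gamma_t)e_t+2\gamma_t^2\Lambda$ for all $t$, then

$$e_T\le\frac{8\Lambda}T+\frac{4W(W-1)(e_0)_+}{T^2}.$$

*Proof:* Put $b_t=(t+2W-1)(t+2W-2)$. Multiplying the recursion by $b_{t+1}$ gives $b_{t+1}e_{t+1}\le b_te_t+8\Lambda$. Sum this inequality, and use $b_T\ge T^2$ and $0\le b_0\le4W(W-1)$. $\square$

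*Proof of Theorem 3:* The iterates are feasible because $\gamma_tw_i\le1$. Every answer satisfies

$$\langle\nabla_if(x^t),s_i^t-x_i^t\rangle\le\langle\nabla_if(x^t),x_i^*-x_i^t\rangle+\varrho_i .$$

The right side does not depend on $S_t$. Also, $\|A(x^{t+1}-x^t)\|\le2\gamma_t\|Cw(S_t)\|$. Smoothness, convexity and $\mathbb Ew=\mathbf 1$ now show that $e_t=\mathbb Ef(x^t)-f^*-\sum_i\varrho_i$ satisfies Lemma 1 with $\Lambda=\Lambda_{\rm step}$. $\square$

*Proof of Theorem 1:*

*1) First phase.* Define $s_i^t=\mathrm{LO}_i(A_i^\top y^t)$ for all $i$, including unsampled blocks. The vector $s^t$ is determined before $S_t$ is drawn. Hence

$$\mathbb E[z^t\mid\text{past}]=As^t,\qquad\mathbb E\|z^t\|^2\le\Lambda_*.$$

For $t\ge1$, $q^t$ is a fixed convex combination of earlier $z^r$, and $q^0=0$. Therefore $\mathbb E\|z^t-q^t\|^2\le4\Lambda_*$. Optimality of $s^t$ and convexity give

$$\langle y^t,As^t-q^t\rangle\le\langle y^t,Ax^*-q^t\rangle\le f^*-g(q^t). \tag{5}$$

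By smoothness, $e_t=\mathbb Eg(q^t)-f^*$ satisfies Lemma 1 with $W=1$. Thus $e_m\le8\Lambda_*/m$.

We have $q^m=\sum_r\alpha_rz^r$. Put $\bar x=\sum_r\alpha_rs^r\in\mathcal M$. The terms $z^r-As^r$ are martingale differences, so

$$\mathbb E(q^m-A\bar x)=0,\qquad\mathbb E\|q^m-A\bar x\|^2\le\Lambda_*\sum_r\alpha_r^2\le\frac{2\Lambda_*}m. \tag{6}$$

*2) Splitting the error.* Put $z^*=Ax^*$ and define

$$\ell(x)=\langle\nabla f(x^*),x-x^*\rangle,\qquad\phi(z)=g(z)-g(z^*)-\langle\nabla g(z^*),z-z^*\rangle .$$

Then $f(x)-f^*=\ell(x)+\phi(Ax)$. Since $\mathcal M$ is a product, $\ell(x)=\sum_i\ell_i(x_i)$, where $\ell_i(x_i)=\langle\nabla_if(x^*),x_i-x_i^*\rangle\ge0$ on $\mathcal M_i$. Also, $\ell(0)\le h^0$.

The function $\phi$ is nonnegative and has a 1-Lipschitz gradient, so $\|\nabla\phi\|^2\le2\phi$. It follows that

$$\phi(z')\le2\phi(z)+\|z'-z\|^2. \tag{7}$$

Finally, (6) gives $e_m=\mathbb E\ell(\bar x)+\mathbb E\phi(q^m)$.

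*3) Second phase.* Let $m'=\lfloor T/2\rfloor$ and $\theta=(1-p_{\min})^{m'}$. The number $k_i$ of answers from block $i$ is binomial with parameters $m'$ and $p_i$, and is independent of the first phase. Put $\tilde x_i=\mathbf 1_{\{k_i>0\}}\bar x_i$.

Conditionally on the first phase and all sampled sets, the $\hat x_i$ are independent with means $\tilde x_i$. Therefore

$$\mathbb E\ell(\hat x)\le\mathbb E\ell(\bar x)+\theta h^0 .$$

Using $\|A_is\|\le a_i$ on $\mathcal M_i$, the binomial bound $\mathbb E(k_i+1)^{-1}\le((m'+1)p_i)^{-1}$, and Proposition 1,

$$\mathbb E\|A(\hat x-\tilde x)\|^2\le\sum_ia_i^2\,\mathbb E\frac{2}{k_i+1}\le\frac{2\Lambda_*}{m'+1}.$$

Moreover,

$$\mathbb E\|A(\tilde x-\bar x)\|^2\le\mathbb E\sum_j\|c_j\|_1\sum_{i:k_i=0}c_{ji}\le\theta\Lambda_0 .$$

The vector $A(\hat x-\tilde x)$ has conditional mean zero. Combining these bounds with (6) gives

$$\mathbb E\|A\hat x-q^m\|^2\le\frac{2\Lambda_*}{m'+1}+\frac{4\Lambda_*}m+2\theta\Lambda_0 .$$

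By (7) and $\ell(\bar x)\ge0$, the error is at most $2e_m+\theta h^0+\mathbb E\|A\hat x-q^m\|^2$. Since $m$ and $m'+1$ are at least $T/2$, the theorem follows.

For fixed inexact oracles, only (5) changes, by $\sum_i\varrho_i$. This adds $\sum_i\varrho_i$ to the bound on $e_m$ and proves the claim in Remark 2. $\square$

*Proof of Corollary 1:* Write $p=p_{\min}$. We have $Te^{-pT/4}\le4/(ep)$, and the assumption on $T$ gives $e^{-pT/4}\le p/4$. Hence $\theta\le e^{-p(T-1)/2}\le1/T$. Also $T\ge1/p$. Apply Theorems 1 and 2 together with $\Lambda_0\le\Lambda_*$. $\square$

## Appendix C. Proof of Theorem 2

A *hidden vector* is a uniform element of $\{\pm N^{-1/2}\}^N$, placed on its own set of $N$ coordinates. Distinct hidden vectors are independent and orthonormal. If $u$ is independent of a hidden vector $v$, Hoeffding's inequality gives

$$\Pr\big[|\langle u,v\rangle|>\epsilon\|u\|\big]\le2e^{-N\epsilon^2/2}. \tag{8}$$

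We define the method arbitrarily on histories that no instance can produce.

*1) One polytope.* Let $L\ge\max\{T,3\}$, $\delta=L^{-2}$ and $\epsilon=\delta^2/8$. Take hidden vectors $v_1,\dots,v_L\in\mathbb R^{LN}$. Fix a finite symmetric set $\mathcal N$ of unit vectors with $\max_{u\in\mathcal N}\langle y,u\rangle\ge\|y\|/2$ for all $y$.

Let $\mathcal K\subset\mathbb R^{LN}\times\mathbb R$ be the convex hull of the ordered list

$$(\delta u,0)\ \ (u\in\mathcal N),\qquad\pm(v_1,1-\delta),\quad\dots,\quad\pm(v_L,1-L\delta).$$

Its oracle returns the first minimizer in this list. All points of $\mathcal K$ have norm at most $\sqrt2$.

*Lemma 2:* Suppose a query $(y,a)$ satisfies $|\langle y,v_l\rangle|\le\epsilon\|y\|$ for all $l\ge r$. Then deleting the pairs with index $l>r$ does not change the answer.

*Proof:* The best value in pair $l$ is $-V_l$, where $V_l=|\langle y,v_l\rangle+a(1-l\delta)|$. The best value among the initial points is $-V_0$, where $V_0\ge\delta\|y\|/2$.

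Let $l>r$. If $|a|\le\delta\|y\|/4$, then $V_l\le(\epsilon+\delta/4)\|y\|\le V_0$. Otherwise, $V_r-V_l\ge\delta|a|-2\epsilon\|y\|\ge0$. In both cases an earlier point is at least as good as pair $l$. $\square$

*Lemma 3:* Suppose $\zeta=(y,a)\in\mathcal K$ satisfies $|\langle y,v_l\rangle|\le\epsilon\|y\|$ for all $l>R$. Then

$$\|\zeta-(0,1)\|^2\ge\frac{(1-2/L)^2}{R+1}.$$

*Proof:* Write $y=\sum_l\beta_lv_l+\delta u$ and $a=\sum_l\beta_l(1-l\delta)$, with $\|u\|\le1$. We have $\|y\|\le1$ and $|\beta_l|\le|\langle y,v_l\rangle|+\delta$. Hence

$$a\le\sqrt R\,\|y\|+L(\epsilon+\delta)\le\sqrt R\,\|y\|+2/L .$$

Apply Cauchy–Schwarz to $1-2/L\le(1-a)+\sqrt R\,\|y\|$. $\square$

*2) The instance.* Take optimal partitions $\mathcal P_j$ in (3). For each *cell* $\kappa=(j,B)$ with $B\in\mathcal P_j$, draw an independent polytope $\mathcal K_\kappa$ as above. Put $c_\kappa=c_j(B)$ and $F_\kappa=F(B)$.

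Block $i$ has variable $x_i=(x_{ij})_{j\in[n]}$. Its component $x_{ij}$ ranges over the polytope of the cell in $\mathcal P_j$ that contains $i$. The oracle acts separately on these factors.

Row group $j$ has one slot for each cell of $\mathcal P_j$. The map $A_{ji}$ puts $c_{ji}x_{ij}/\sqrt2$ into the slot of the cell containing $i$. Let

$$g(z)=\frac12\sum_\kappa\big\|z_\kappa-c_\kappa(0,1)/\sqrt2\big\|^2 .$$

The instance belongs to $\mathcal F(C)$, and neither $g$ nor $A$ depends on the hidden vectors. Omitting cells with $c_\kappa=0$, we have

$$f(x)=\frac14\sum_\kappa c_\kappa^2\,\|\zeta_\kappa-(0,1)\|^2,\qquad\zeta_\kappa=\frac1{c_\kappa}\sum_{i\in B}c_{ji}x_{ij}.$$

Feasibility implies $\zeta_\kappa\in\mathcal K_\kappa$. Since $\sum_\kappa c_\kappa^2\le\Lambda_0$, we have $h^0\le\Lambda_0$. Averaging the $L$ points $(v_l,1-l\delta)$ in every factor shows that $f^*\le\Lambda_0/(2L)$.

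*3) Coupling.* Iteration $t$ *hits* the cell $\kappa=(j,B)$ if $S_t\cap B\ne\emptyset$. Let $R_\kappa$ be the total number of hits. In a *truncated run*, the $r$th hit of $\kappa$ is answered using only the initial points and the first $r$ pairs of $\mathcal K_\kappa$.

Condition on the sampled sets and on the method's coins. In the truncated run, the queries at the $r$th hit of $\kappa$ are independent of its hidden vectors with index $l\ge r$. The output is independent of those with index $l>R_\kappa$.

Let $G$ be the event that all these queries satisfy the hypothesis of Lemma 2, and that all output vectors $\zeta_\kappa$ satisfy the inner-product inequalities of Lemma 3 with $R=R_\kappa$. By (8),

$$\Pr[G^c]\le2(T+1)ndL\,e^{-N\epsilon^2/2}.$$

On $G$, induction using Lemma 2 shows that the true and truncated runs coincide. Their common output is feasible, so Lemma 3 applies. Since $f\ge0$,

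$$\mathbb Ef(\hat x)\ge\frac{(1-2/L)^2}4\Big(\sum_\kappa\mathbb E\frac{c_\kappa^2}{R_\kappa+1}-\Lambda_0\Pr[G^c]\Big).$$

Jensen's inequality and $F_\kappa\ge p_{\min}$ give

$$\mathbb E\frac1{R_\kappa+1}\ge\frac1{TF_\kappa+1}\ge\frac1{F_\kappa\,(T+1/p_{\min})}.$$

Choose $L$ large and then $N$ large. By (3), the error averaged over instances is at least $3\Lambda_*/(64(T+1/p_{\min}))$, less an arbitrarily small amount. Since $3/64>1/22$, some fixed choice of the hidden vectors proves the theorem. $\square$

## Appendix D. Proof of Theorem 4

*Lemma 4:* Let $\omega_\circ,\omega_0,\dots,\omega_{T-1}$ be random nonnegative vectors with sum $\mathbf 1$, such that $\omega_t$ vanishes outside $S_t$. They may depend on all the sampled sets. Then

$$Q(\omega):=\|C\omega_\circ\|^2+\sum_t\|C\omega_t\|^2\qquad\text{satisfies}\qquad\mathbb EQ(\omega)\ge\frac{\Lambda_{\rm step}}{T+1/p_{\min}}.$$

*Proof:* Define

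$$w^{(t)}(S)=\mathbb E[\omega_t\mid S_t=S],\qquad w_i^{(\circ)}(S)=\mathbf 1_{\{i\in S\}}\,\mathbb E\omega_{\circ i}/p_i .$$

Their sum is a weight rule. Jensen's inequality gives $\mathbb E\|Cw^{(t)}\|^2\le\mathbb E\|C\omega_t\|^2$. All entries are nonnegative and $\Pr[i,i'\in S]/(p_ip_{i'})\le1/p_{\min}$, so also

$$\mathbb E\|Cw^{(\circ)}\|^2\le\mathbb E\|C\omega_\circ\|^2/p_{\min}.$$

The triangle inequality for the seminorm $(\mathbb E\|Cw\|^2)^{1/2}$, followed by Cauchy–Schwarz, proves the claim. $\square$

*Proof of a):* Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$. Put

$$\mathcal M_i=\big(\operatorname{conv}\{e_l-e_0:0\le l\le L\}\big)^n,\qquad A_{ji}x_i=c_{ji}x_{ij}/\sqrt2,$$

$$g(z)=\frac12\sum_j\big\|z_j+\|c_j\|_1e_0/\sqrt2\big\|^2 .$$

This instance belongs to $\mathcal F(C)$, and

$$f(x)=\frac14\sum_j\Big\|\sum_ic_{ji}(x_{ij}+e_0)\Big\|^2 .$$

We have $h^0\le\Lambda_0$ and $f^*\le\Lambda_0/(4L)$. In each factor, the oracle breaks ties by the smallest index.

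The $j$th factor of a broadcast query is $c_{ji}y_j^t/\sqrt2$. Hence all blocks $i\in S_t$ with $c_{ji}>0$ return the same vertex $e_{l(j,t)}-e_0$ in that factor. Let $\omega_{ti}$ be the weight in $\hat x_i$ of the answer from iteration $t$, and let $\omega_{\circ i}$ be the weight of $0$. Then

$$\sum_ic_{ji}(\hat x_{ij}+e_0)=\langle c_j,\omega_\circ\rangle e_0+\sum_t\langle c_j,\omega_t\rangle e_{l(j,t)} .$$

All coefficients are nonnegative, so $f(\hat x)\ge Q(\omega)/4$. Apply Lemma 4 and take $L$ large. $\square$

*Proof of b):*

*1) The instance.* Let $L\ge T$. Let $I$ be the set of pairs $(S,l)$ with $S$ in the support of $\mathcal S$ and $0\le l<L$. Draw a hidden vector $v_\iota$ for each $\iota\in I$, and let $v_\circ$ be one further coordinate vector. Put

$$\mathcal M_i=\operatorname{conv}\big(\{0\}\cup\{v_{(S,l)}-v_\circ:i\in S\}\big),\qquad A_{ji}x_i=c_{ji}x_i/\sqrt2 .$$

Define $g$ as in a), with $v_\circ$ in place of $e_0$. Again the instance belongs to $\mathcal F(C)$ and $h^0\le\Lambda_0$.

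A feasible point has unique convex weights given by $x_i+v_\circ=\omega_{\circ i}v_\circ+\sum_\iota\omega_{\iota i}v_\iota$. In these weights,

$$4f(x)=\|C\omega_\circ\|^2+\sum_\iota\|C\omega_\iota\|^2 .$$

For each block $i$, choose one $S\ni i$ and average its $L$ vertices. This gives $\|x_i+v_\circ\|=L^{-1/2}$, and hence $f^*\le\Lambda_0/(4L)$. Also $\|\nabla_if\|\le\frac12\sum_jc_{ji}\|c_j\|_1$ on $\mathcal M$, which proves the gradient bound in Remark 2.

*2) The oracle.* In iteration $t$, block $i\in S_t$ proposes the best point among $0$ and the vertices $v_{(S_r,r)}-v_\circ$ with $r\le t$ and $i\in S_r$. It returns this point if the tolerance permits, and an exact minimizer otherwise. In the truncated run, it always returns the proposal.

Condition on the sampled sets and the coins. In the truncated run, a query in iteration $t$ is independent of every $v_\iota$ with $\iota\notin\{(S_r,r):r<t\}$. The same holds for each output block, with $t=T$.

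Fix $0<\epsilon\le\eta/2$. Let $G$ be the event that $|\langle u,v_\iota\rangle|\le\epsilon\|u\|$ for all these queries and output blocks $u$ and all the corresponding $\iota$. By (8), $\Pr[G^c]\to0$ as $N\to\infty$.

On $G$, the value of every excluded vertex is within $2\epsilon\|u\|$ of the value of the included vertex $v_{(S_t,t)}-v_\circ$. All proposals are therefore admissible, and the two runs coincide.

*3) The output.* On $G$, every index $\iota$ other than the pairs $(S_t,t)$ with $t<T$ has

$$\omega_{\iota i}=\langle\hat x_i,v_\iota\rangle\le2\epsilon .$$

Move these weights to $\omega_\circ$, and call the resulting vector $\omega'_\circ$. Its entries lie in $[0,1]$ and have increased by at most $2\epsilon|I|$. Thus

$$\|C\omega'_\circ\|^2\le\|C\omega_\circ\|^2+4\epsilon|I|\Lambda_0 .$$

On $G$, put $\omega'_t=\omega_{(S_t,t)}$, which vanishes outside $S_t$. Off $G$, put $\omega'_\circ=\mathbf 1$ and $\omega'_t=0$. Then

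$$4\,\mathbb Ef(\hat x)\ge\mathbb EQ(\omega')-\big(4\epsilon|I|+\Pr[G^c]\big)\Lambda_0 .$$

Apply Lemma 4. Choose $L$ large, then $\epsilon$ small, then $N$ large, and finally fix the hidden vectors by averaging. $\square$

## Appendix E. Proof of Theorem 5

*1) The example.* For a weight rule $w$ and a line $S$, the row of $C$ indexed by $S$ gives $\|Cw(S)\|\ge\|w(S)\|_1$. Since $\mathbb E\|w(S)\|_1=d$, we obtain $\Lambda_{\rm step}\ge d^2$.

For a horizontal line $j$, use the rule $w(S)=2k\mathbf 1_S$ on vertical lines and $w(S)=0$ on horizontal lines. Then $\mathbb E\langle c_j,w\rangle^2=2k^2$. Vertical lines are symmetric, so $\Lambda_*\le4k^3$.

*2) Optimality conditions.* For the general bound, write $\Lambda=\Lambda_{\rm step}$ and let $w$ attain it. Put

$$y^S=Cw(S)\ge0,\qquad\sigma(S)=\|y^S\|^2,$$

so that $\mathbb E\sigma(S)=\Lambda$. The Karush–Kuhn–Tucker conditions provide $\lambda\in\mathbb R^d$ with

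$$(C^\top y^S)_i\ge\lambda_i\qquad(i\in S),$$

and equality holds whenever $w_i(S)>0$. Hence

$$\sum_i\lambda_i=\mathbb E\langle\lambda,w(S)\rangle=\Lambda .$$

*3) A fractional cover.* Consider the linear program with variables $\pi_{U,S}\ge0$, indexed by nonempty $U\subseteq S$ with $S$ in the support of $\mathcal S$:

$$\min\ \sum_{U,S}\pi_{U,S}\,\sigma(S)F(U)\qquad\text{subject to}\qquad\sum_{(U,S):\,i\in U}\pi_{U,S}=1\quad(i\in[d]). \tag{9}$$

It is feasible, and we claim that its value is at most $2\sqrt d\,\Lambda$. By duality, it suffices to bound $\sum_ib_i$ for every $b\in\mathbb R^d$ satisfying

$$\sum_{i\in U}b_i\le\sigma(S)F(U)\qquad\text{for all such }(U,S). \tag{10}$$

Group the indices with $b_i>0$ into the sets $V_l=\{i:2^l\le b_i/p_i<2^{l+1}\}$. The singleton constraints give $2^l\le\sigma(S)$ whenever $S$ meets $V_l$. Summing a geometric series and taking expectations,

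$$\sum_l2^lF(V_l)\le2\Lambda .$$

Next apply (10) to $U=S\cap V_l$, use $F(U)\le F(V_l)$, and take expectations. This gives $\sum_{i\in V_l}p_ib_i\le\Lambda F(V_l)$. Therefore

$$\sum_{i:\,b_i>0}b_i^2\le\sum_l2^{l+1}\sum_{i\in V_l}p_ib_i\le4\Lambda^2 .$$

Cauchy–Schwarz yields $\sum_ib_i\le2\sqrt d\,\Lambda$, proving the claim.

*4) A certificate for $\Lambda_*$.* Take $\pi$ optimal in (9) and define

$$\mu_{ji}=\sum_{(U,S):\,i\in U}\pi_{U,S}\,y_j^S .$$

By step 2), $\langle C,\mu\rangle\ge\sum_i\lambda_i=\Lambda$. By convexity of the square, every set $S'$ satisfies

$$\sum_j\max_{i\in S'}\mu_{ji}^2\le\sum_{(U,S):\,U\cap S'\ne\emptyset}\pi_{U,S}\,\sigma(S).$$

Averaging over $S'\sim\mathcal S$ gives $\Phi(\mu)\le2\sqrt d\,\Lambda$. Formula (2) now implies $\Lambda_*\ge\Lambda/(2\sqrt d)$. $\square$
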